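# Scheduling Real-Time Traffic Over Links with Independent Losses: Retry-Discounted Weights and the Euler–Gompertz Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** For deadline-constrained traffic on general interference graphs, the efficiency guarantees of Max-Weight scheduling and its randomized refinements approach $1/2$ in the worst case. We study this problem when traffic and link success probabilities follow an unknown finite-state Markov chain. We assume that transmission outcomes are independent given these probabilities, and that the probabilities are at most a known $q<1$. We show that Max-Weight scheduling, with each packet's weight discounted by its failed transmissions, has efficiency ratio at least $\mathbb E[1/(1+qR)]\ge \frac12+\frac{1-q}{16}$ on every graph, where $R$ is geometric with mean $1/q$. The guarantee holds even against a non-causal scheduler that knows all future traffic and success probabilities. As $q\to0$, it tends to the Euler–Gompertz constant $0.5963\ldots$. We then prove that this constant is optimal against the non-causal benchmark: no causal policy can guarantee more on all graphs, even if it knows the Markov chain. Both results extend to policies that call an approximate Max-Weight routine once per slot.

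## I. Introduction

Without deadlines, Max-Weight Scheduling (MWS) attains the whole throughput region of a wireless network [3]. With deadlines, an opportunity that is passed over may never return, and much less is known. Optimal policies exist for frame-based traffic [4], [5]. For i.i.d. traffic without frames or fading, Largest-Deficit-First attains a fraction $1/(\beta+1)$ of the real-time rate region, where $\beta$ is the interference degree [6]. This fraction is called the *efficiency ratio*.

Tsanikidis and Ghaderi [1], [2] treated unknown Markov traffic on arbitrary interference graphs, and included fading in [1]. They proved that a $\psi$-approximation to MWS has efficiency ratio at least $\psi/(1+\psi)$. They also gave a randomized policy with ratio at least $|\mathcal I|/(2|\mathcal I|-1)$, where $\mathcal I$ is the family of maximal independent sets. Since $|\mathcal I|$ is often exponential in the number of links, this is essentially $1/2$. Their bound for collocated networks with a common success probability also falls to $1/2$ as that probability tends to zero. All these bounds come from a comparison with a *non-causal* scheduler, which knows the future traffic and success probabilities.

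Is $1/2$ the limit for unreliable links on general graphs, and if not, what is? We show that it is not the limit when losses are independent, and we find the exact limit for weak links. A causal scheduler does not know which links are about to lose their channel, so it should spread its attempts among packets. Over unreliable links, the number of failures of a packet records how many chances it has had. Discounting by this number spreads the attempts without any randomization over schedules.

The closest techniques come from online matching with stochastic rewards, which corresponds to a collocated network. Mehta and Panigrahi [7] introduced that problem, the balancing of failed attempts, and the view of success as a hidden threshold. Goyal and Udwani [8] proved a ratio of $(1-O(\sqrt q))\,0.596$ with a load-dependent discount. Our algorithm and its per-packet accounting adapt their ideas, and our discount for MWS tends to theirs as $q\to0$. For matching, the constant $0.596$ is not optimal: Huang et al. [9] improved it to $0.611$ for vanishing probabilities. See [10] for recent work on arbitrary probabilities. We show that no such improvement is possible on general interference graphs.

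### A. Contributions

All results assume independent transmission outcomes and success probabilities at most $q<1$.

- **A constant margin over $1/2$ on every graph.** One Max-Weight computation per slot gives efficiency ratio at least $\mathbb E[1/(1+qR)]$. This bound does not depend on the graph, the deadlines or the Markov chain.
- **A stronger conversion result.** Any $\psi$-approximate routine gives a ratio strictly above the bound $\psi/(1+\psi)$ of [1]. As $q\to0$, our guarantee tends to
$$\Gamma(\psi)=\int_0^\infty e^{-y}(1+y)^{-1/\psi}\,dy .$$
- **A matching impossibility result.** Against the non-causal benchmark, no causal policy guarantees more than the Euler–Gompertz constant $\Gamma(1)=0.5963\ldots$. No conversion making one black-box call per slot guarantees more than $\Gamma(\psi)$. The main step is a graph whose pairwise conflicts imitate a cardinality constraint.

For fixed $q$, we determine the best margin over $1/2$ against this benchmark only up to a constant factor. It is $\Theta(1-q)$.

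### B. Notations

We write $\|\mathbf y\|=\sum_i|y_i|$, $[y]^+=\max\{y,0\}$ and $[N]=\{1,\dots,N\}$. A variable $R\sim\mathrm{Geom}(q)$ has $\Pr[R>k]=(1-q)^k$ for $k\ge0$, with $0^0=1$. The variable $X$ is exponential with mean one, so $\Gamma(\psi)=\mathbb E[(1+X)^{-1/\psi}]$.

## II. Model and Definitions

We use the model of [1], with two added assumptions on the channel.

*Network and Traffic Model.* Time is slotted. The $K$ links are the vertices of an interference graph $G_I$. In each slot, the scheduler selects an independent set of nonempty links, and each selected link attempts one packet. Link $l$ receives $a_l(t)\le a_{\max}$ packets in slot $t$, where $a_{\max}\ge1$. Each packet has a deadline of at most $d_{\max}$ slots and is *pending* until it is delivered or expires. The vector $\boldsymbol\tau(t)$ lists the arrivals and their deadlines.

*Fading Model.* An attempt on link $l$ in slot $t$ succeeds with probability $q_l(t)$. The scheduler sees $\mathbf q(t)$ before deciding and learns the outcomes at the end of the slot. We let $I_l(t)$ indicate a delivery. The process $\mathbf z(t)=(\mathbf q(t),\boldsymbol\tau(t))$ is an irreducible finite-state Markov chain that the scheduler cannot influence. We assume throughout:

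- **(A1)** Given the path of $\mathbf z$, outcomes are independent across links and slots.
- **(A2)** $q_l(t)\le\bar q_l$ for known constants $\bar q_l\in(0,1]$.

The probabilities themselves may be correlated across links, over time and with the traffic.

*Delivery Requirement and Deficit.* Link $l$ must deliver a fraction $p_l$ of its packets. Its required rate is $\lambda_l=p_l\bar a_l$, where $\bar a_l$ is its arrival rate. Its deficit starts at zero and evolves as
$$w_l(t+1)=[w_l(t)+p_la_l(t)-I_l(t)]^+ .$$
A policy $\mu$ *supports* $\boldsymbol\lambda$ if $\limsup_T\frac1T\sum_{t<T}\mathbb E\|\mathbf w(t)\|<\infty$. Deficits have bounded increments, so this forces $\mathbb E w_l(T)=o(T)$, and hence
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E I_l(t)\ge\lambda_l\quad\text{for all }l. \tag{1}$$

*Objective.* Let $\Lambda_\mu$ be the set of vectors supported by $\mu$, and let $\Lambda$ be the union of these sets over causal policies. A *non-causal* policy knows the whole path of $\mathbf z$, but still learns outcomes only after transmitting. Let $\Lambda_{NC}$ be the set of $\boldsymbol\lambda\ge0$ for which some non-causal policy satisfies (1). Define
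$$\gamma^\star_\mu=\sup\{\gamma:\gamma\Lambda\subseteq\Lambda_\mu\},\qquad \gamma^{NC}_\mu=\sup\{\gamma:\gamma\Lambda_{NC}\subseteq\Lambda_\mu\}.$$
The first quantity is the efficiency ratio. Since $\Lambda\subseteq\Lambda_{NC}$, we have $\gamma^\star_\mu\ge\gamma^{NC}_\mu$.

## III. Scheduling Algorithms and Main Results

For $\psi\in(0,1]$, a *$\psi$-scheduler* takes nonnegative link weights and returns an independent set whose expected weight is at least $\psi$ times the maximum. MWS is a $1$-scheduler. Greedy Maximal Scheduling (GMS) is a $1/\beta$-scheduler, where $\beta$ is the largest size of an independent set within a link and its neighbors [1].

### A. Retry-Discounted Weights

For $q,\psi\in(0,1]$ and $n\ge0$, define
$$c_n=\frac1{1+\psi(n+1)q},\qquad \theta_n=\frac{q\,(1+\psi(n+1)q)}{q+\psi(1+nq)},$$
$$g_n=\sum_{k\ge n}c_k\theta_k\prod_{j=n}^{k-1}(1-\theta_j),\qquad \rho(q,\psi)=\psi g_0. \tag{2}$$
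For $\psi=1$ we have $\theta_n=q$. With $R\sim\mathrm{Geom}(q)$, this gives
$$g_n=\mathbb E\Big[\frac1{1+q(n+R)}\Big],\qquad \rho(q,1)=\mathbb E\Big[\frac1{1+qR}\Big].$$
Write $g^l_n$ and $\rho_l$ for the quantities in (2) at $q=\bar q_l$.

The policy RDW (*Retry-Discounted Weights*) gives every arriving packet a counter equal to zero. In slot $t$ it proceeds as follows.

1. Each nonempty link $l$ nominates a pending packet with the smallest counter, say $n$, and takes the weight $w_l(t)\,q_l(t)\,g^l_n$. Empty links have weight zero.
2. The $\psi$-scheduler is called with these weights, and the selected links attempt their nominated packets.
3. After a failed attempt on link $l$, the packet's counter increases by one with probability
$$\frac{q_l(t)\,(1-\bar q_l)}{\bar q_l\,(1-q_l(t))}.$$

If $q_l(t)=\bar q_l$ at all times, the counter is simply the number of failures. The policy uses neither the deadlines nor the Markov chain.

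**Theorem 1.** *Assume (A1) and (A2). Consider any interference graph and any Markov traffic-fading process. For every $\boldsymbol\lambda^*\in\Lambda_{NC}$ and $\epsilon\in(0,1)$, RDW with a $\psi$-scheduler supports every $\boldsymbol\lambda\ge0$ with $\lambda_l\le(1-\epsilon)\rho_l\lambda^*_l$ for all $l$. In particular, if $\bar q_l=q$ for all $l$, then*
$$\gamma^\star_{\rm RDW}\ge\gamma^{NC}_{\rm RDW}\ge\rho(q,\psi).$$
*Moreover, $\rho(q,\psi)>\psi/(1+\psi)$ for $q<1$, and*
$$\rho(q,1)\ge\frac12+\frac{1-q}{16},\qquad \lim_{q\to0}\rho(q,\psi)=\Gamma(\psi).$$

**Remark 1.** At $q=1$, the counters stay at zero and $\rho=\psi/(1+\psi)$, as in [1]. For GMS with $\beta=2$, which covers node-exclusive interference, the guarantee is $1/3$ at $q=1$ and tends to $0.4036\ldots$ as $q\to0$.

### B. Limits of Causal Scheduling

Call a causal policy *$\psi$-erased* if, in each slot and independently of everything else, its schedule is cancelled with probability $1-\psi$. Every causal policy is $1$-erased.

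**Theorem 2.** *Fix $q\in(0,1)$, $\psi\in(0,1]$ and $\epsilon>0$. There are an interference graph and a Markov traffic-fading process, satisfying (A1) and $q_l(t)\le q$, on which every $\psi$-erased causal policy $\mu$ has*
$$\gamma^{NC}_\mu\le\min\Big\{\Gamma(\psi),\ \frac{\psi}{1+\psi q}\Big\}+\epsilon .$$
*This holds even if $\mu$ knows the chain and has unlimited computing power.*

Let $\gamma^\circ(q)$ be the infimum, over instances satisfying (A1) and $q_l(t)\le q$, of the supremum of $\gamma^{NC}_\mu$ over causal policies. Taking $\psi=1$ in both theorems gives the following.

**Corollary 1.** *For $q\in(0,1)$,*
$$\frac12+\frac{1-q}{16}\le\mathbb E\Big[\frac1{1+qR}\Big]\le\gamma^\circ(q)\le\min\Big\{\Gamma(1),\frac1{1+q}\Big\}.$$
*Hence $\gamma^\circ(q)-\frac12=\Theta(1-q)$, and*
$$\lim_{q\to0}\gamma^\circ(q)=\int_0^\infty\frac{e^{-y}}{1+y}\,dy=0.5963\ldots$$

**Remark 2.** One valid $\psi$-scheduler returns a Max-Weight schedule with probability $\psi$ and the empty set otherwise. A policy that calls it once per slot, and transmits only on the returned links, is $\psi$-erased. Thus no choice of weights gives a better black-box conversion against $\Lambda_{NC}$ as $q\to0$.

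**Remark 3.** Theorem 2 bounds $\gamma^{NC}$, and so it limits every analysis that compares with a non-causal scheduler. It does not bound $\gamma^\star$. Its graphs are very large, and its success probabilities vary over time.

## IV. Analysis Techniques and Proofs

To prove Theorem 1, we run RDW beside a non-causal policy and give each packet the same hidden threshold in both systems. A packet on which the non-causal policy spends many attempts is then likely to be pending under RDW as well. To prove Theorem 2, we build an instance in which this overlap is all that a causal policy can exploit.

We begin with the properties of the discount.

**Lemma 1.** *Let $x=1-q$ and $\rho=\rho(q,\psi)$. Then $1\ge g_0\ge g_1\ge\dots>0$, and for all integers $n,n^*\ge0$,*
$$\sum_{k<n}qx^k(1-g_k)+\psi g_n\sum_{k<n^*}qx^{\max\{k,n\}}\ \ge\ \rho\,(1-x^{n^*}). \tag{3}$$
*The three numerical claims at the end of Theorem 1 also hold.*

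*Proof.* Direct calculation gives
$$1-\theta_n=\frac{\psi x\,(1+(n+1)q)}{q+\psi(1+nq)},\qquad \theta_n-q=\frac{qx(1-\psi)}{q+\psi(1+nq)} .$$
So $q\le\theta_n\le1$, and $g_n$ is a weighted average of the decreasing numbers $c_n,c_{n+1},\dots$. In particular $0<g_n\le c_n\le1$. Since $g_n=\theta_nc_n+(1-\theta_n)g_{n+1}$ and $c_n\ge g_{n+1}$, the sequence $g_n$ is nonincreasing.

The same recursion reads
$$\big(q+\psi(1+nq)\big)g_n=q+\psi x\,(1+(n+1)q)\,g_{n+1}.$$
By induction on $n$, it gives
$$\sum_{k<n}qx^k(1-g_k)+\psi x^n(1+nq)\,g_n=\rho . \tag{4}$$
Now $\sum_{k\ge0}qx^{\max\{k,n\}}=x^n(1+nq)$, and the terms with $k\ge n^*$ sum to at most $x^{n^*}$. So the left side of (3) is at least $\rho-\psi g_nx^{n^*}\ge\rho(1-x^{n^*})$.

For $q<1$, let $n\to\infty$ in (4). Because $g_k$ decreases to zero,
$$\rho=\sum_{k\ge0} qx^k(1-g_k)>1-g_0=1-\rho/\psi .$$
Hence $\rho>\psi/(1+\psi)$.

Next let $Y=qR$. It has mean $1$, variance $1-q$ and third central moment $(1-q)(2-q)$. The identity $\frac1{1+Y}=\frac{3-Y}4+\frac{(Y-1)^2}{4(1+Y)}$ and the Cauchy–Schwarz inequality give
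$$\rho(q,1)-\frac12\ \ge\ \frac{(\mathbb E(Y-1)^2)^2}{4\,\mathbb E[(Y-1)^2(1+Y)]}=\frac{1-q}{4(4-q)}\ \ge\ \frac{1-q}{16}.$$

Finally, substituting the formula for $1-\theta_j$ into (2) and telescoping gives
$$\rho(q,\psi)=\mathbb E\prod_{j=0}^{R-1}\Big(1+\frac q{\psi(1+jq)}\Big)^{-1}.$$
Realize $R$ as $\lceil X/\ln(1/x)\rceil$. As $q\to0$ we have $qR\to X$, and the logarithm of the product tends to $-\psi^{-1}\ln(1+X)$. Bounded convergence gives the limit $\Gamma(\psi)$. ∎

### A. Analysis of RDW: Proof of Theorem 1

*Frame Construction.* A *frame* consists of $F$ consecutive slots starting at a time $t_0$. Its *pattern* $J$ is the path of $\mathbf z$ in these slots. Frames are used only in the analysis.

For $\mathbf y\ge0$, let $V(J,\mathbf y)$ be the largest expected value of $\sum_t\sum_ly_lI_l(t)$ over the frame, among policies that know $J$ and send only packets arriving in the frame. Let $\mathcal S(t_0)$ be the state under RDW, including the counters. Put $\mathbf w=\mathbf w(t_0)$.

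**Proposition 1.** *For every state and pattern, RDW satisfies*
$$\mathbb E\Big[\sum_t\sum_lw_lI_l(t)\ \Big|\ \mathcal S(t_0),J\Big]\ \ge\ V\big(J,(\rho_lw_l)_l\big)-2Ka_{\max}F^2 .$$

*Proof.* Fix $\mathcal S(t_0)$ and $J$, and let $\mu^\star$ attain the value $V$ on the right.

*Coupling.* Give each packet $\pi$ of link $l$ an independent threshold $R_\pi\sim\mathrm{Geom}(\bar q_l)$, shared by RDW and $\mu^\star$. For each system, link and slot, toss an independent coin with success probability $q_l(t)/\bar q_l$. Call an attempt *effective* if its coin succeeds. In each system, $\pi$ is delivered at its $R_\pi$-th effective attempt in the frame. RDW increases a counter exactly when an effective attempt fails.

Given the past of either system, the residual thresholds of its pending packets are independent and geometric. So its attempts succeed independently, with probabilities $q_l(t)$. A failed attempt is effective with the probability in step 3. By (A1), each system therefore has the correct law.

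*Splitting the gain.* Let $A_\pi(t)$ and $A^\star_\pi(t)$ indicate that RDW and $\mu^\star$ attempt $\pi$ in slot $t$. Let $P_\pi(t)$ indicate that $\pi$ is pending under RDW, and let $g_\pi(t)$ be its current discount. Below, $l$ denotes the link of $\pi$. The expected gain of RDW is
$$\mathbb E\sum_{t,\pi}w_lq_l(t)A_\pi(t)\big(1-g_\pi(t)\big)+\mathbb E\sum_{t,\pi}w_lq_l(t)A_\pi(t)g_\pi(t). \tag{5}$$

The packets with $A^\star_\pi(t)P_\pi(t)=1$ lie on distinct links, and these links form an independent set. Under RDW, each such link has weight at least $w_l(t)q_l(t)g_\pi(t)$. Also $|w_l(t)-w_l|\le a_{\max}F$. By the guarantee of the $\psi$-scheduler, the second term of (5) is at least
$$\psi\,\mathbb E\sum_{t,\pi}w_lq_l(t)A^\star_\pi(t)P_\pi(t)g_\pi(t)-2Ka_{\max}F^2 .$$

Packets that arrived before the frame make nonnegative contributions. It thus suffices to show, for each packet $\pi$ arriving in the frame, that
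$$\mathbb E\sum_tq_l(t)\Big[A_\pi(t)\big(1-g_\pi(t)\big)+\psi A^\star_\pi(t)P_\pi(t)g_\pi(t)\Big]\ \ge\ \rho_l\Pr[\mu^\star\text{ delivers }\pi]. \tag{6}$$

*One packet.* The coins of slot $t$ are independent of the variables inside the brackets. We may therefore replace $q_l(t)$ by $\bar q_l$ in (6) and count only effective attempts.

Condition on all randomness except $R_\pi$, including the internal randomness of both policies. Let $n$ and $n^*$ be the numbers of effective attempts that RDW and $\mu^\star$ would make on $\pi$ if $R_\pi$ were infinite. Each system follows this hypothetical run until it delivers $\pi$. With $x=1-\bar q_l$, we have three facts.

- For $k<n$, RDW makes an effective attempt on $\pi$ at counter $k$ exactly when $R_\pi>k$. So the first part of (6) equals $\sum_{k<n}\bar q_lx^k(1-g^l_k)$.
- For $k<n^*$, $\mu^\star$ makes its $(k+1)$-st effective attempt exactly when $R_\pi>k$. If also $R_\pi>n$, then RDW does not deliver $\pi$ in the frame, so at that moment $P_\pi=1$ and $g_\pi\ge g^l_n$. So the second part is at least $\psi g^l_n\sum_{k<n^*}\bar q_lx^{\max\{k,n\}}$.
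- The policy $\mu^\star$ delivers $\pi$ with probability $1-x^{n^*}$.

Inequality (3) now gives (6). ∎

*Lyapunov Argument.* Fix $\boldsymbol\lambda^*\in\Lambda_{NC}$. Let $V_F(z,\mathbf y)=\mathbb E[V(J,\mathbf y)\mid\mathbf z(t_0)=z]$, and let $T_{\rm hit}$ be the largest expected hitting time of the chain. We claim that for all $z$ and $\mathbf y\ge0$,
$$V_F(z,\mathbf y)\ \ge\ F\sum_ly_l\lambda^*_l-(d_{\max}+T_{\rm hit})\|\mathbf y\|. \tag{7}$$

Take a non-causal policy satisfying (1) for $\boldsymbol\lambda^*$, and cut time into frames. Condition on the path of $\mathbf z$ and on the history before a frame. The policy then gains at most $V(J,\mathbf y)$ in expectation from new packets, and at most $d_{\max}\|\mathbf y\|$ from older ones. Hence a state $z'$ maximizing $V_F(\cdot,\mathbf y)$ satisfies
$$V_F(z',\mathbf y)\ge F\sum_ly_l\lambda^*_l-d_{\max}\|\mathbf y\|.$$
Starting from $z$, let $\sigma$ be the time needed to reach $z'$, and let $J'$ be the pattern of the $F$ slots beginning then. An optimal policy for $J'$, cut off at the end of the original frame, shows that $V(J,\mathbf y)\ge V(J',\mathbf y)-\sigma\|\mathbf y\|$. The strong Markov property gives (7).

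The expected deficit arrivals to link $l$ in a frame are $F\lambda_l+o(F)$, uniformly in the starting state. Let $L(t)=\sum_lw_l(t)^2$. Square the deficit recursion, sum over the frame, and apply Proposition 1 and (7). This gives
$$\mathbb E[L(t_0+F)-L(t_0)\mid\mathcal S(t_0)]\le C_F+2\sum_lw_l\big(F\lambda_l-F\rho_l\lambda^*_l+o(F)\big),$$
where $C_F$ does not depend on the state.

Links with $\lambda^*_l=0$ always have zero deficit. For the others, $\lambda_l-\rho_l\lambda^*_l<0$. So for a large fixed $F$, the drift is at most $C_F-\|\mathbf w\|$. Summing over frames bounds the average of $\mathbb E\|\mathbf w\|$ at frame boundaries. Bounded increments extend this bound to all slots. With Lemma 1, this proves Theorem 1. ∎

### B. Two Graph Constructions

The hard instance needs a constraint of the form "at most a fraction $v$ of these links may transmit." This is not a pairwise constraint, but the next lemma imitates it on random sets of links. In a vertex-weighted graph, let $\alpha(S)$ be the largest weight of an independent subset of $S$.

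**Lemma 2.** *For $v,\eta\in(0,1)$, there is a graph $H$ with vertex weights $\omega_i\in(0,1]$ in which every independent set has weight at most $1$, and which has the following property. For every $p\in[0,1]$, if $S$ contains each vertex independently with probability $p$, then*
$$\Pr\big[\,|\alpha(S)-\min\{p,v\}|>\eta\,\big]\le\eta .$$

*Proof.* Let $h=\lceil2/\eta\rceil$. Choose integers $B_1,\dots,B_h\ge2/\eta$ in order, so large that
$$2^{B_1+\dots+B_{j-1}}\cdot2e^{-\eta^2B_j/2}\le\eta/h .$$
A *node of depth* $j\in[h]$ is a sequence $(T_1,\dots,T_{j-1})$ with $T_i\subseteq[B_i]$ and $|T_i|=\lceil vB_i\rceil$. It holds $B_j$ vertices, numbered by $[B_j]$, each of weight $1/(hB_j)$.

Two vertices are *non-adjacent* in exactly the following cases:

- They belong to the same node.
- One is vertex number $b$ of a depth-$j$ node, this node is a proper prefix of the other's node $(T_1,T_2,\dots)$, and $b\in T_j$.

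The nodes met by an independent set are all prefixes of the deepest one. So the set meets at most one node of each depth, and its weight is at most $1$.

By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ the density of $S$ in every node is within $\eta/2$ of $p$. Assume this event.

For an independent subset of $S$, the deepest node contributes at most $1/h$. In every other node the subset lies within the corresponding $T_j$, so that node contributes at most $(\min\{p,v\}+\eta/2)/h$. Hence $\alpha(S)\le\min\{p,v\}+\eta$.

Conversely, descend from the root. At depth $j$, choose $T_j$ to contain as many vertices of $S$ in the current node as possible, and keep those vertices. The kept vertices are independent and have weight at least $\min\{p,v\}-\eta/2$. ∎

The second lemma lets us place many such graphs inside one fixed interference graph. Its proof is the standard method of random sampling and deletion; see [12] for a related use.

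**Lemma 3.** *Fix integers $D,m\ge1$ and $\delta,\eta\in(0,1)$. For all large $N$, there are families $\mathcal E_1,\dots,\mathcal E_m$ of $D$-tuples of distinct elements of $[N]$ such that:*

*(a) No two tuples, in the same family or in different families, share two elements.*

*(b) Let $A_1,\dots,A_D\subseteq[N]$ have size at least $\delta N$, and let $U\subseteq[N]$. Each $\mathcal E_k$ meets $A_1\times\dots\times A_D$. For a uniform tuple $(l_1,\dots,l_D)$ in this intersection, the indicators of $l_i\in U$ are jointly within total variation distance $\eta$ of independent Bernoulli variables with means $|A_i\cap U|/|A_i|$.*

*Proof.* Let $\eta_0=\eta\delta^D/2^{D+1}$ and $C=\lceil2D/\eta_0^2\rceil$. For each family, draw $CN$ independent uniform tuples from $[N]^D$. For a fixed product set, the fraction of a family lying in it is within $\eta_0/2$ of its density, except with probability $2e^{-DN}$. There are at most $2^{DN}$ product sets. So with probability tending to one, this holds for all families and all product sets.

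The expected number of tuples that repeat an element, or share two elements with another tuple, is $O(1)$ as $N\to\infty$. With probability tending to one there are at most $\sqrt N$ of them. Delete them. Then (a) holds, and all the fractions are within $\eta_0$ of the densities.

The probability of a given indicator vector in (b) is a ratio of two such fractions. The set in the denominator has density at least $\delta^D$, so the ratio has error at most $4\eta_0/\delta^D$. Summing over the $2^D$ vectors and halving gives (b). ∎

### C. Limits of Causal Scheduling: Proof of Theorem 2

We give one instance for each of the two bounds. Both repeat independent *epochs* of fixed length. Each of $N$ links receives one packet at the start of an epoch, and the packet expires at its end. All links start the epoch *alive*. As in the triangular instance for online matching [11], links *retire* in a random order. A retired link has success probability zero for the rest of the epoch.

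It suffices to bound the ratio of expected deliveries per epoch between a causal policy and one fixed non-causal policy. Indeed, let $\boldsymbol\lambda\in\Lambda_{NC}$ be the rate vector of the latter. By (1), a policy that supports $\gamma\boldsymbol\lambda$ has total delivery rate at least $\gamma\|\boldsymbol\lambda\|$. Our bounds for an epoch hold whatever happened before it. Below, $\epsilon$ is small and is rescaled at the end.

#### 1) The bound $\Gamma(\psi)$

*The graph.* Fix integers $n\ge\epsilon^{-5}$ and $m\ge4\epsilon^{-2}$. Set
$$\xi=\frac1{4m^2},\qquad \eta=\frac{\xi}{n+2},\qquad v_k=1-\frac km .$$
For $1\le k<m$, let $H_k$ be the graph of Lemma 2 for $v_k$ and $\eta$. Let $\hat H_k$ consist of $n$ copies of $H_k$, with all edges present between different copies. Let $D$ be the largest number of vertices of any $\hat H_k$.

Take $N=nM$ links with $M$ large. Terms written $o(1)$ refer to $M\to\infty$. Apply Lemma 3 with $\delta=1/n$. Place $\hat H_k$ on the initial coordinates of every tuple in $\mathcal E_k$, and add no other edges. By Lemma 3(a), these coordinates induce exactly $\hat H_k$.

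*The process.* An epoch has phases $s=0,\dots,n-1$. Phase $s$ begins with $(n-s)M$ alive links and runs as follows.

1. The alive links are split uniformly at random into $n-s$ numbered classes of size $M$.
2. Stages $k=1,\dots,m-1$ follow. Stage $k$ lasts
$$L_k=\Big\lceil\frac{(1+1/m)M}{mqv_k}\Big\rceil$$
slots. In each slot, a tuple is drawn uniformly from those in $\mathcal E_k$ whose $c$-th copy of $H_k$ lies in class $c$, for every $c\le n-s$. A link at vertex $i$ of one of these $n-s$ copies has success probability $q\omega_i$. All other links have probability zero.
3. A uniformly random class retires.

The position in the epoch, the current partition and the current tuple form an irreducible finite-state Markov chain. To make this state a function of $\mathbf z(t)$, add an isolated link with zero requirement whose success probability takes a different value in $(0,q]$ in each state. This reveals no future random choice.

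*One slot.* Consider a slot of stage $k$. Let $p_c$ be the fraction of class $c$ whose packet is still undelivered. Let $S_c$ be the set of vertices of copy $c$ occupied by such links. By Lemmas 2 and 3(b), with probability at least $1-(n+1)\eta$ over the draw of the tuple, every $\alpha(S_c)$ is within $\eta$ of $\min\{p_c,v_k\}$. Since $0\le\alpha\le1$,
$$\mathbb E\,\alpha(S_c)\ge\min\{p_c,v_k\}-\xi,\qquad \mathbb E\max_c\alpha(S_c)\le\min\{\max_cp_c,\ v_k\}+\xi. \tag{8}$$
A schedule meets at most one copy. The best schedule in copy $c$ delivers $q\,\alpha(S_c)$ packets in expectation.

*The non-causal policy.* In each phase, this policy serves the class that will retire, always using the best schedule in its copy. Conditioning on the retiring class does not change the law of the tuples in that phase, so (8) applies.

While the undelivered fraction of this class exceeds $v_k$, each slot of stage $k$ delivers at least $q(v_k-\xi)$ packets in conditional expectation. Since $v_k\ge1/m$,
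$$L_k\,q(v_k-\xi)\ge\Big(1+\frac1m\Big)\Big(1-\frac1{4m}\Big)\frac Mm\ge\Big(1+\frac1{2m}\Big)\frac Mm .$$
Score each slot by its deliveries while the fraction exceeds $v_k$, and by $q(v_k-\xi)$ afterwards. The scores lie in $[0,D]$, and $L_k=O(M)$. By the Azuma–Hoeffding inequality, their sum is at least $M/m$ with probability $1-o(1)$.

On this event, a fraction of at most $v_{k-1}$ at the start of the stage becomes at most $v_k$ by its end. Since $v_0=1$ and $v_{m-1}=1/m$, the policy delivers at least
$$\big(1-1/m-o(1)\big)N \tag{9}$$
packets per epoch in expectation.

*One phase of a causal policy.* Fix a $\psi$-erased causal policy. Let $u_s$ be the expected undelivered fraction among alive links at the start of phase $s$. Let $Mb_s$ be the expected number of deliveries in that phase.

Let $\hat p$ be the largest undelivered fraction of a class at the start of the phase. The partition is drawn afresh, so each class fraction has conditional variance at most $1/M$. Thus $\mathbb E\hat p\le u_s+o(1)$. The fractions only decrease during the phase, so (8) gives
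$$b_s\le\psi\sum_{k=1}^{m-1}\frac{qL_k}{M}\big(\mathbb E\min\{\hat p,v_k\}+\xi\big).$$
For every $a\ge0$, splitting the integral below at $v=e^{-a}$ shows that
$$\frac1m\sum_{k=1}^{m-1}\min\Big\{\frac{\hat p}{v_k},1\Big\}\le\int_0^1\min\Big\{\frac{\hat p}v,1\Big\}dv\le a\hat p+e^{-a}.$$
The left side is also at most $1$, and $\sum_k\xi/(mv_k)\le1/(4m)$. Hence, for each fixed $a\ge0$ and all large $M$, uniformly over policies,
$$b_s\le\psi\,(au_s+e^{-a})+2/m. \tag{10}$$

The retiring class is uniform and independent of the past. Therefore
$$u_{s+1}=u_s-\frac{b_s}{n-s}, \tag{11}$$
and $u_{s+1}$ is also the expected undelivered fraction of the class that retires. For $s=n-1$, we take (11) as the definition of $u_n$. The expected fraction of packets delivered in the epoch is thus $\frac1n\sum_{s=1}^n(1-u_s)$.

*Solving the recursion.* For $s\le(1-\epsilon)n$, put
$$a_s=(1-s/n)^{-\psi}-1,\qquad \delta_s=\frac{\psi(1+a_s)}{n-s},\qquad \Delta_s=[e^{-a_s}-u_s]^+ .$$
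Then $\Delta_0=0$ and $\delta_s\le1/(\epsilon^2n)\le1$. For $s+1\le(1-\epsilon)n$, convexity gives $a_{s+1}\ge a_s+\delta_s$. Substituting (10) with $a=a_s$ into (11), we get
$$u_{s+1}\ \ge\ e^{-a_s}(1-\delta_s)-\Delta_s-\frac2{\epsilon mn}\ \ge\ e^{-a_{s+1}}-\frac{\delta_s^2}2-\Delta_s-\frac2{\epsilon mn}.$$
It follows that $\Delta_s\le\frac1{2\epsilon^4n}+\frac2{\epsilon m}\le\epsilon$ for all $s\le(1-\epsilon)n$.

At most $\epsilon n+1$ indices remain. Since $1-e^{-a_s}$ increases with $s$,
$$\frac1n\sum_{s=1}^n(1-u_s)\le\int_0^1\Pr\big[X\le(1-\sigma)^{-\psi}-1\big]\,d\sigma+3\epsilon .$$
By Fubini's theorem, the integral equals $\mathbb E[(1+X)^{-1/\psi}]=\Gamma(\psi)$. Comparing with (9) proves the first bound.

#### 2) The bound $\psi/(1+\psi q)$

Fix an integer $d\ge1/\epsilon$. Apply Lemma 3 with one family, $D=dB$ and $\delta=\epsilon$. On each tuple, place a complete $d$-partite graph with *groups* of size $B$.

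An epoch lasts $T=\lfloor(1-\epsilon)N/B\rfloor$ slots. In each slot, draw a uniform tuple among those consisting of alive links. Its links have success probability $q$, and all others have probability zero. After the slot, a uniformly random group of the tuple retires. At least $\epsilon N$ links are always alive, so Lemma 3(b) applies. The state is encoded in $\mathbf z(t)$ as before. A non-causal policy that serves the retiring group delivers $qBT$ packets in expectation.

Now take a $\psi$-erased causal policy. Let $u_t$ be the expected undelivered fraction among alive links before slot $t$. Choose $B$ large and $\eta$ small. Then the largest undelivered fraction of a group has expectation at most $u_t+\epsilon$, and the average over groups has expectation at least $u_t-\epsilon$.

Let $Y$ be the expected number of deliveries in the epoch, and let $U=B\sum_tu_t$. A schedule meets at most one group, so
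$$Y\le\psi q\,(U+\epsilon N).$$
In each slot, the undelivered alive links lose their members in the retiring group, and also those delivered outside that group. The served group retires with probability $1/d$. Summing over the epoch gives
$$(U-\epsilon N)+(1-1/d)\,Y\le N .$$
Eliminating $U$, we obtain $Y\big(\frac1{\psi q}+1-\epsilon\big)\le(1+2\epsilon)N$. Divide by $qBT$, take $N$ large and let $\epsilon\to0$. This gives the second bound and completes the proof. ∎

## V. Numerical Results

The table evaluates the proved bounds; no simulation is involved. Guarantees are rounded down and upper bounds are rounded up.

| Bound $q$ on success probability | $3/4$ | $1/2$ | $1/4$ | $1/10$ | $\to0$ |
|---|---|---|---|---|---|
| MWS guarantee [1] | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 |
| RDW with MWS, $\rho(q,1)$ | 0.521 | 0.545 | 0.570 | 0.585 | 0.596 |
| Upper bound on $\gamma^\circ(q)$ | 0.572 | 0.597 | 0.597 | 0.597 | 0.597 |
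| GMS guarantee for $\beta=2$ [1] | 0.333 | 0.333 | 0.333 | 0.333 | 0.333 |
| RDW with GMS for $\beta=2$, $\rho(q,1/2)$ | 0.348 | 0.364 | 0.382 | 0.395 | 0.403 |

## VI. Conclusion

When losses are independent and success probabilities are bounded away from one, a retry counter lifts the guarantee of Max-Weight scheduling a constant above $1/2$ on every interference graph. For weak links, the guarantee tends to the Euler–Gompertz constant, which is the best possible against a non-causal scheduler. The exact value of $\gamma^\circ(q)$ for fixed $q\in(0,1)$ remains open. It would also be useful to know how much correlation between losses the improvement can tolerate.

## References

[1] C. Tsanikidis and J. Ghaderi, "Randomized scheduling of real-time traffic in wireless networks over fading channels," arXiv:2101.04815, 2021.

[2] C. Tsanikidis and J. Ghaderi, "On the power of randomization for scheduling real-time traffic in wireless networks," arXiv:2001.05146, 2020.

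[3] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," in *Proc. IEEE CDC*, 1990.

[4] I-H. Hou, V. Borkar, and P. R. Kumar, "A theory of QoS for wireless," in *Proc. IEEE INFOCOM*, 2009.

[5] J. J. Jaramillo and R. Srikant, "Optimal scheduling for fair resource allocation in ad hoc networks with elastic and inelastic traffic," in *Proc. IEEE INFOCOM*, 2010.

[6] X. Kang, W. Wang, J. J. Jaramillo, and L. Ying, "On the performance of largest-deficit-first for scheduling real-time traffic in wireless networks," *IEEE/ACM Transactions on Networking*, vol. 24, no. 1, pp. 72–84.

[7] A. Mehta and D. Panigrahi, "Online matching with stochastic rewards," in *Proc. IEEE FOCS*, 2012.

[8] V. Goyal and R. Udwani, "Online matching with stochastic rewards: Optimal competitive ratio via path based formulation," arXiv:1905.12778, 2019.

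[9] Z. Huang, H. Jiang, A. Shen, J. Song, Z. Wu, and Q. Zhang, "Online matching with stochastic rewards: Advanced analyses using configuration linear programs," arXiv:2309.10289, 2023.

[10] R. Udwani, "Online matching with arbitrary stochastic rewards," arXiv:2611.03598, 2026.

[11] R. M. Karp, U. V. Vazirani, and V. V. Vazirani, "An optimal algorithm for on-line bipartite matching," in *Proc. ACM STOC*, 1990.

[12] V. Cohen-Addad, Karthik C. S., and E. Lee, "On approximability of clustering problems without candidate centers," arXiv:2010.00087, 2020.
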